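\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Finite-sample guarantees for data-driven operator splitting via a single exchange of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an operator splitting method is run on a sample average, its output depends on the same data that define the approximation error. Martin, Fabiani, and Belgioioso recently obtained an a priori, distribution-free residual certificate for the Davis--Yin (DY) method in this setting. Their proof builds a Doob martingale, estimates its initial value and its increments, and applies Pinelis' inequality for vector-valued martingales. We give a short proof that needs none of these steps. Exchanging one training sample with one fresh sample yields a recursion for the moments of the error, and Markov's inequality completes the argument. The resulting certificate holds under the same assumptions and is never larger than the original one. It has no bias term, and with $N$ samples and $K$ iterations its statistical part vanishes for $K=o(N)$, compared with $K=o(\sqrt N)$.
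\end{abstract}

\section{Introduction}
Many problems in optimization, control, and games ask for a zero of a sum of monotone operators~\cite{bauschke}. The Davis--Yin (DY) method~\cite{davis} finds a zero of a sum of three such operators using two resolvents and one forward evaluation per step. If the forward operator is an expectation under an unknown distribution, it is natural to replace it with a sample average approximation (SAA). One then needs to know how well the computed point solves the original problem.

Algorithmic stability~\cite{bousquet,hardt} approaches such questions by measuring the effect of one sample on the output. Fabiani and Franci~\cite{fabiani} applied it to forward-backward splitting through a scalar surrogate loss. Martin, Fabiani, and Belgioioso~\cite{martin} showed that certificates of this kind can stay bounded away from zero as the dataset grows. Their main result, \cite[Theorem~2]{martin}, removes this defect by treating the SAA error as a vector. Its proof bounds the mean of this vector, and then controls the fluctuation around the mean with a Doob martingale and an inequality of Pinelis~\cite{pinelis}.

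The learning literature offers other routes to bounds of this type. The fluctuation can be controlled by applying McDiarmid's inequality to its norm, together with a martingale variance estimate~\cite{rivasplata}. The mean must then still be treated separately. For scalar losses, Feldman and Vondr\'ak~\cite{feldman} improved on the bounded-differences rate through a differentially private selection among many independent datasets. Sharper rates, with longer proofs, are known for scalar losses~\cite{bkz} and for vector-valued statistics~\cite{zhu,nguyen}.

In this paper, we prove \cite[Theorem~2]{martin}, with its exact constants, using no probabilistic tail bound other than Markov's inequality. We first record four elementary estimates for the exchange of one training sample with a fresh one. We then write each even moment of the SAA error in two ways, before and after the exchange, and add the two expressions. This bounds each moment by a multiple of the previous one. The device is Stein's method of exchangeable pairs, in the form developed for concentration by Chatterjee~\cite{chatterjee} and extended to matrices in~\cite{mackey}. Our contribution is to observe that it applies directly to the uncentered, vector-valued SAA error, so that one computation covers both the mean and the fluctuation.

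\smallskip
\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A map $F:\R^n\to\R^n$ is $\theta$-cocoercive, with $\theta>0$, if $\langle F(x)-F(y),x-y\rangle\ge\theta\|F(x)-F(y)\|^2$ for all $x,y$. By the Cauchy--Schwarz inequality, it is then $\frac1\theta$-Lipschitz. For $A$ maximally monotone and $\gamma>0$, the resolvent $J_{\gamma A}=(\operatorname{Id}+\gamma A)^{-1}$ is single-valued, everywhere defined, and nonexpansive~\cite[Ch.~23]{bauschke}. Two datasets are neighbors if they differ in at most one entry.

\section{Problem formulation}
We work in the setting of~\cite{martin}. The inclusion to be solved is
\begin{equation*}
0\in A(x)+B(x)+C(x)\,,
\end{equation*}
with $A,B$ maximally monotone on $\R^n$ and $C$ $\theta$-cocoercive. The map $C$ is known only through a measurable oracle $O:\R^n\times\Xi\to\R^n$ and a dataset $\D=(\xi^1,\dots,\xi^N)$ of independent samples from a distribution $\mathbb P$ on $\Xi\subseteq\R^d$. The three assumptions of~\cite{martin} on the oracle are in force throughout.

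\begin{assumption}\label{a:mean}
$\E_{\xi\sim\mathbb P}[O(x,\xi)]=C(x)$ at each $x\in\R^n$.
\end{assumption}
\begin{assumption}\label{a:range}
For some $\varsigma>0$, $\|O(x,\xi)-O(x,\tilde\xi)\|\le\varsigma$ whenever $x\in\R^n$ and $\xi,\tilde\xi\in\Xi$.
\end{assumption}
\begin{assumption}\label{a:coco}
Each $O(\cdot,\xi)$, $\xi\in\Xi$, is $\theta$-cocoercive.
\end{assumption}

The SAA of $C$ and its error are
\begin{equation*}
\widehat C_\D(x)=\frac1N\sum_{i=1}^N O(x,\xi^i)\,,\quad
\Delta_\D(x)=\widehat C_\D(x)-C(x)\,.
\end{equation*}
For a step-size $\gamma>0$ and a forward map $F$, the DY operator is
\begin{equation}\label{eq:T}
T_F(z)=z-x+J_{\gamma A}(2x-z-\gamma F(x))\,,\quad x=J_{\gamma B}(z)\,.
\end{equation}
Starting from a fixed $\hat z_0\in\R^n$, the data-driven method computes
\begin{equation*}
\hat z_{t+1}=T_{\widehat C_\D}(\hat z_t)\,,\qquad \hat x_t=J_{\gamma B}(\hat z_t)\,,
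\end{equation*}
and stops after $K$ steps. Since the data enter only through $\widehat C_\D$, the iterates do not depend on the order of the samples. The true and the empirical residuals are
\begin{equation*}
\rho_{\mathrm{DY}}(z)=\|z-T_C(z)\|\,,\qquad
\hat\rho_\D(z)=\|z-T_{\widehat C_\D}(z)\|\,.
\end{equation*}
Let $\eta_K$ be the supremum of $\|\hat x_K(\D)-\hat x_K(\D')\|$ over all neighbors $\D,\D'\in\Xi^N$, and set
\begin{equation}\label{eq:phi}
\begin{aligned}
\nu_K&=\frac{2\eta_K}{\theta}+\frac{\varsigma}{N}\,,\\
\varphi(N,K,\delta)&=\frac{2\eta_K}{\theta}+\nu_K\sqrt{2N\log\frac2\delta}\,.
\end{aligned}
\end{equation}

Our goal is to prove \cite[Theorem~2]{martin}. It states that, for $\gamma\in(0,2\theta)$ and $\delta\in(0,1)$, the inequalities
\begin{subequations}\label{eq:target}
\begin{align}
\|\Delta_\D(\hat x_K)\|&\le\varphi(N,K,\delta)\,,\label{eq:target_a}\\
\rho_{\mathrm{DY}}(\hat z_K)&\le\hat\rho_\D(\hat z_K)+\gamma\,\varphi(N,K,\delta)\label{eq:target_b}
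\end{align}
\end{subequations}
hold with probability at least $1-\delta$.

\section{Main results}
We start with two deterministic facts. Both are due to~\cite{martin}, and we include their proofs. The first reduces~\eqref{eq:target_b} to~\eqref{eq:target_a}.

\begin{proposition}\label{p:residual}
Every dataset $\D\in\Xi^N$ satisfies
\begin{equation*}
\rho_{\mathrm{DY}}(\hat z_K)\le\hat\rho_\D(\hat z_K)+\gamma\|\Delta_\D(\hat x_K)\|\,.
\end{equation*}
\end{proposition}
\begin{proof}
As $J_{\gamma A}$ is nonexpansive, \eqref{eq:T} gives, for any maps $F,G$,
\begin{equation}\label{eq:perturb}
\|T_F(z)-T_G(z)\|\le\gamma\|F(x)-G(x)\|\,,\quad x=J_{\gamma B}(z)\,.
\end{equation}
Take $F=\widehat C_\D$, $G=C$, $z=\hat z_K$, and use the triangle inequality.
\end{proof}

The second serves only to show that $\eta_K$ is finite and to make the final bound explicit in $K$.

\begin{proposition}\label{p:sens}
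If $\gamma\in(0,2\theta)$, then $\eta_K\le\gamma\varsigma K/N$.
\end{proposition}
\begin{proof}
Davis and Yin~\cite{davis} showed that $T_F$ is nonexpansive whenever $F$ is $\theta$-cocoercive and $\gamma\in(0,2\theta)$. This applies to $F=\widehat C_\D$, by Assumption~\ref{a:coco} and the convexity of $\|\cdot\|^2$. For neighbors $\D,\D'$, the maps $\widehat C_\D$ and $\widehat C_{\D'}$ differ pointwise by at most $\varsigma/N$. By~\eqref{eq:perturb}, the distance between the two sequences $\hat z_t$ therefore grows by at most $\gamma\varsigma/N$ per step. This distance is initially zero, and $J_{\gamma B}$ does not increase it.
\end{proof}

\subsection{A priori certificates via a single exchange}
Draw one more sample $\xi^0\sim\mathbb P$, independent of $\D$, and write
\begin{equation*}
x=\hat x_K\,,\quad \Delta=\Delta_\D(x)\,,\quad U=O(x,\xi^1)-O(x,\xi^0)\,.
\end{equation*}
A prime denotes the same quantity computed after exchanging $\xi^0$ and $\xi^1$. Thus $\D'=(\xi^0,\xi^2,\dots,\xi^N)$, $x'=\hat x_K(\D')$, and
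\begin{equation*}
\Delta'=\Delta_{\D'}(x')\,,\quad U'=O(x',\xi^0)-O(x',\xi^1)\,.
\end{equation*}
The exchange preserves the joint law of the samples, so $(U',\Delta')$ has the same law as $(U,\Delta)$. Moreover, $x$ is a function of $\D$ alone, so Assumption~\ref{a:mean} gives
\begin{equation}\label{eq:average}
\Delta=\frac1N\sum_{i=1}^N\E_{\xi^0}\big[O(x,\xi^i)-O(x,\xi^0)\big]\,.
\end{equation}
The next lemma says that the exchange nearly reverses $U$ and nearly preserves $\Delta$.

\begin{lemma}\label{l:four}
For every realization of the samples,
\begin{equation*}
\|U\|,\ \|\Delta\|\le\varsigma\,,\qquad \|U+U'\|,\ \|\Delta-\Delta'\|\le\nu_K\,.
\end{equation*}
\end{lemma}
\begin{proof}
The first two bounds follow from Assumption~\ref{a:range} and~\eqref{eq:average}. For the other two, write
\begin{align*}
U+U'&=[O(x,\xi^1)-O(x',\xi^1)]-[O(x,\xi^0)-O(x',\xi^0)]\,,\\
\Delta-\Delta'&=[\widehat C_\D(x)-\widehat C_\D(x')]-[C(x)-C(x')]-U'/N\,.
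\end{align*}
Each bracket is the increment of a $\frac1\theta$-Lipschitz map between $x'$ and $x$, and hence has norm at most $\eta_K/\theta$. Finally, $\|U'\|\le\varsigma$ by Assumption~\ref{a:range}.
\end{proof}

These four estimates suffice to prove a stronger form of~\eqref{eq:target}.

\begin{theorem}\label{t:main}
Let $\gamma\in(0,2\theta)$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\D\sim\mathbb P^N$,
\begin{subequations}\label{eq:main}
\begin{align}
\|\Delta_\D(\hat x_K)\|&\le\sqrt{2\varsigma\nu_K\log(2/\delta)}\,,\label{eq:main_a}\\
\rho_{\mathrm{DY}}(\hat z_K)&\le\hat\rho_\D(\hat z_K)+\gamma\sqrt{2\varsigma\nu_K\log(2/\delta)}\,.\label{eq:main_b}
\end{align}
\end{subequations}
On the same event, both inequalities in~\eqref{eq:target} hold.
\end{theorem}
\begin{proof}
For an integer $k\ge0$, let $m_k=\E\|\Delta\|^{2k}$ and $g(u)=\|u\|^{2k}u$, with the convention $\|u\|^0=1$. Then $m_{k+1}=\E\langle\Delta,g(\Delta)\rangle$. Substitute~\eqref{eq:average} in the first argument of this inner product. Since $x$ and $\Delta$ are symmetric in $\xi^1,\dots,\xi^N$, the $N$ resulting terms have the same expectation. Hence
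\begin{equation*}
m_{k+1}=\E\langle U,g(\Delta)\rangle=\E\langle U',g(\Delta')\rangle\,,
\end{equation*}
and adding the two expressions gives
\begin{equation}\label{eq:identity}
2m_{k+1}=\E\langle U+U',g(\Delta')\rangle+\E\langle U,g(\Delta)-g(\Delta')\rangle\,.
\end{equation}

By Lemma~\ref{l:four}, the first term on the right is at most $\nu_K\E\|\Delta\|^{2k+1}\le\varsigma\nu_Km_k$. For the second, the Jacobian of $g$ is $\|u\|^{2k}I+2k\|u\|^{2k-2}uu^\top$, or simply $I$ if $k=0$. Its norm is $(2k+1)\|u\|^{2k}$, a convex function of $u$. Integrating along the segment from $\Delta'$ to $\Delta$ therefore yields
\begin{equation*}
\|g(\Delta)-g(\Delta')\|\le(2k+1)\,\frac{\|\Delta\|^{2k}+\|\Delta'\|^{2k}}{2}\,\|\Delta-\Delta'\|\,.
\end{equation*}
By Lemma~\ref{l:four} again, the second term in~\eqref{eq:identity} is at most $(2k+1)\varsigma\nu_Km_k$. We obtain the recursion
\begin{equation}\label{eq:recursion}
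m_{k+1}\le(k+1)\,\varsigma\nu_K\,m_k\,.
\end{equation}

As $m_0=1$, it follows that $m_k\le k!\,(\varsigma\nu_K)^k$, and so
\begin{equation*}
\E\exp\left(\frac{\|\Delta\|^2}{2\varsigma\nu_K}\right)
=\sum_{k\ge0}\frac{m_k}{k!\,(2\varsigma\nu_K)^k}\le\sum_{k\ge0}2^{-k}=2\,.
\end{equation*}
By Markov's inequality, the exponential exceeds $2/\delta$ with probability at most $\delta$. This is~\eqref{eq:main_a}, and Proposition~\ref{p:residual} gives~\eqref{eq:main_b}. Last, $\varsigma\le N\nu_K$ by~\eqref{eq:phi}, so
\begin{equation*}
\sqrt{2\varsigma\nu_K\log(2/\delta)}\le\nu_K\sqrt{2N\log(2/\delta)}\le\varphi(N,K,\delta)\,,
\end{equation*}
which proves~\eqref{eq:target}.
\end{proof}

The symmetrization~\eqref{eq:identity} and the convexity estimate after it follow Chatterjee's proof of his scalar moment inequality~\cite[Theorem~1.5(iii)]{chatterjee}. That theorem assumes exact antisymmetry, here $U'=-U$, which forces the error to have mean zero. In our setting antisymmetry holds only up to the defect $U+U'$. The sole effect of this defect is to raise the coefficient $2k+1$ to $2k+2$, which is why no separate bias estimate is needed. For $k=0$, \eqref{eq:recursion} is a vector counterpart of the second-moment bound of Bousquet and Elisseeff~\cite{bousquet}.

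\subsection{Comparison with the martingale argument}
The estimates $\|\Delta\|\le\varsigma$ and $\|\Delta-\Delta'\|\le\nu_K$ also appear in~\cite{martin}. From there, the proof in~\cite{martin} constructs the Doob martingale of $\Delta$, bounds $\|\E\Delta\|$ (Lemma~3 there), and transfers the replace-one estimate to the martingale increments (Lemma~4 there). It then imports the tail bound from~\cite[Theorem~3.5]{pinelis}, a result on martingales in $2$-smooth Banach spaces. The recursion~\eqref{eq:recursion} replaces all four steps, including the imported one.

The shorter argument also loses less. Let $L_K=1+2\gamma K/\theta$, so that $\nu_K\le\varsigma L_K/N$ by Proposition~\ref{p:sens}. The explicit bound on the SAA error in~\cite{martin} is
\begin{equation}\label{eq:old}
\frac{2\gamma\varsigma K}{N\theta}+\varsigma L_K\sqrt{\frac{2\log(2/\delta)}{N}}\,,
\end{equation}
whereas Theorem~\ref{t:main} gives
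\begin{equation}\label{eq:new}
\varsigma\sqrt{L_K}\,\sqrt{\frac{2\log(2/\delta)}{N}}\,.
\end{equation}
With the other parameters fixed, \eqref{eq:old} tends to zero for $K=o(\sqrt N)$ and~\eqref{eq:new} for $K=o(N)$. Theorem~\ref{t:main} is stated for the exact sensitivity $\eta_K$, so any other estimate of it can be inserted as well, such as the one given in~\cite[Proposition~3]{martin} under linear convergence.

We do not claim that this rate is new for stable algorithms, or optimal. The order of~\eqref{eq:main_a} is that of the scalar bound in~\cite{feldman}. The Hilbert-space theorem of~\cite{nguyen}, proved through a weak-type estimate and interpolation, has a stability term that is linear in the sensitivity. It improves the order further, at the cost of larger numerical constants.

\section{Numerical comparison}
We evaluate the two formulas at the parameters of the portfolio problem in~\cite[Section~IV]{martin}, namely $K=50$, $\gamma=0.899$, $\theta=1/2.002$, $\varsigma=2$, and $\delta=10^{-6}$. In that problem, Assumption~\ref{a:range} is verified on the range of $J_{\gamma B}$, which contains every point at which our proofs use it. These values give $L_K\approx181$. The bound~\eqref{eq:old} is then about $1950/\sqrt N+360/N$, and~\eqref{eq:new} is about $145/\sqrt N$. A prescribed SAA error is therefore certified with roughly $180$ times fewer samples.

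\section{Conclusion}
We proved the a priori residual certificate of Martin, Fabiani, and Belgioioso by exchanging one pair of samples and solving a one-step moment recursion. The proof needs no martingale, no separate treatment of the bias, and no external concentration theorem, and it yields a smaller certificate. Its probabilistic part uses only two properties of the algorithm: the output is symmetric in the samples, and it moves by at most $\eta_K$ when one sample is replaced. The bound~\eqref{eq:main_a} thus holds for any deterministic splitting method with these two properties.

\end{document}
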